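\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erfc}{erfc}
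\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{Weak detection in the spiked Wigner model\\ when the spike depends on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a rank-one spike in an $N\times N$ Wigner matrix without assuming that the spike is independent of the noise. For an independent spike with signal-to-noise ratio $\omega<1$, Chung and Lee found the limiting error of the best linear spectral statistic. We prove that their theorem holds whenever the mutual information between the spike and the noise is $o(N)$, and that this order is sharp. For Gaussian noise, we then determine the limiting minimax error among all tests, for every $\omega>0$ and every $r\in[0,\infty]$, when the spike leaks at most $rN$ nats about the noise. The threshold for reliable detection rises from $1$ to $16$ along an explicit curve as $r$ increases. For an unrestricted spike, the trace is optimal up to $\omega=\pi^2$, and the error between $\pi^2$ and $16$ is given by elliptic integrals. Our test guarantees this last error for every Wigner noise.
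\end{abstract}

\section{Introduction}

A basic task in high-dimensional statistics is to decide whether a noisy matrix contains a low-rank signal. In the spiked Wigner model, one observes
\begin{equation}\label{eq:model}
 M=\sqrt{\lambda}\,\bx\bx^T+H,
\end{equation}
where $\bx\in\R^N$ is a unit vector and $H$ is a Wigner matrix. One tests $\bH_0:\lambda=0$ against $\bH_1:\lambda=\omega$, and the error of a test is the sum of its Type-I and Type-II errors.

Suppose first that $\bx$ is independent of $H$. For $\omega>1$, an eigenvalue leaves $[-2,2]$ and reveals the signal \cite{BBP,BGN}. For $\omega<1$ and Gaussian noise, no test has vanishing error for all spikes \cite{MRZ,PWBM}, and the limit of the likelihood ratio is known for many priors \cite{EKJ,JO}. Chung and Lee \cite{CL} constructed a test from a linear spectral statistic (LSS) whose error, for every spike and every Wigner noise, converges to $\erfc(\sqrt{E_0(\omega)}/4)$, where
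\begin{equation}\label{eq:E0}
 E_0(\omega)=-\log(1-\omega)+\Big(\frac{2}{w_2}-1\Big)\omega+\Big(\frac{1}{w_4-1}-\frac12\Big)\omega^2 .
\end{equation}
Here $w_2$ and $w_4$ are moments of the noise. This error is optimal among LSS, and among all tests if the noise is Gaussian.

The result has since been developed in several directions. Jung, Chung, and Lee \cite{JCL} treated higher rank, and Chan and Lee \cite{ChanLee} treated rough entrywise transformations. For a known smooth noise density, the limit of the likelihood ratio was found in \cite{CLL,CHL1}, and Choo, Han, and Lee \cite{CHL2} attained the corresponding error in polynomial time. For Gaussian noise, Moitra and Wein \cite{MW} and Nagda and Wein \cite{NW} proved, under hardness conjectures, that no efficient test does better than LSS.

In all of these works the spike is independent of the noise. In \cite{CL} the assumption is implicit and enters through the isotropic local law. It fails whenever the signal is placed by someone who has seen the background, as when a community is planted in an existing network. It also cannot simply be dropped. If $H$ is a GOE matrix and $\bx$ is its bottom eigenvector, the statistic of \cite{CL} is asymptotically shifted by at most $\log(4/3)$. Since its variance diverges as $\omega\uparrow1$, the limiting error then tends to $1$ instead of $0$.

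In this paper, we remove the independence assumption. Our results are as follows.
\begin{itemize}
\item Weak dependence: The central limit theorem (CLT) and the error in \cite{CL} hold, for every Wigner noise, if the mutual information between $\bx$ and $H$ is $o(N)$. They can fail if it is $rN$, however small $r>0$ is.
\item Arbitrary dependence: We give a test with an explicit error bound below $1$ that holds for every Wigner noise and every rule for choosing $\bx$ from $H$.
\item Optimality: For Gaussian noise and each rate of dependence $r\in[0,\infty]$, the minimax error among all tests converges to $\erfc(\sqrt{E(\omega,r)}/4)$. Here $E(\omega,r)$ is the value of a convex variational problem, and \eqref{eq:E0} is the case $r=0$.
\item Thresholds: For Gaussian noise, reliable detection is possible if and only if $\omega\ge\omega_c(r)$, where $\omega_c$ increases from $1$ to $16$. For $r=\infty$, the optimal test changes form at $\omega=\pi^2$.
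\end{itemize}
As in \cite{CL}, optimality among all tests is proved only for Gaussian noise. We do not lower the error of \cite{CHL2}, which is already optimal in its setting of a known density and an independent spike.

The main mathematical step is the lower bound. For a dense set of macroscopic displacements of the spectrum, we construct a noise-dependent spike that produces the displacement and leaves no other usable trace in $M$.

Several ingredients are borrowed. The displacement is Krein's spectral shift function, which is related to the spike by the Markov--Krein correspondence \cite{AD,Kerov}. Relative entropy appears as the large deviation cost of a spectral measure in \cite{GNR}. Controlling a data-dependent choice by the information it uses is an idea from adaptive data analysis \cite{RZ}, and testing against a convex set of Gaussian means through its nearest point goes back to \cite{Bur}. Our construction is suggested by the fact that Gaussian rank-one perturbations preserve local eigenvalue statistics \cite{NV}. Other adversarial versions of planted problems were studied in \cite{MPW,DKNS}.

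Section \ref{sec:prelim} defines the model, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives examples. We prove the CLT in Section \ref{sec:CLT}, bound the error of the test in Section \ref{sec:upper}, and prove its optimality in Section \ref{sec:lower}. Section \ref{sec:concl} lists open problems. The variational problem is analyzed in Appendix \ref{sec:app}.

\subsubsection*{Notational remarks}
We write $\theta=\sqrt\omega$ throughout. The semicircle density $\sqrt{(4-t^2)_+}/(2\pi)$ and its law are both denoted by $\rho$, and $s_\nu(z)=\int(t-z)^{-1}\dd\nu(t)$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. The symbol $o_P(1)$ denotes a term that tends to $0$ in probability.

\section{Preliminaries}\label{sec:prelim}

\begin{defn}[Wigner matrix]
A real symmetric $N\times N$ matrix $H$ is a Wigner matrix if its entries $H_{ij}$ $(i\le j)$ are independent and centered, each moment of $\sqrt N H_{ij}$ is bounded uniformly in $i,j,N$, and
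\[
 N\E H_{ii}^2=w_2,\qquad N\E H_{ij}^2=1,\qquad N^{3/2}\E H_{ij}^3=w_3,\qquad N^2\E H_{ij}^4=w_4\qquad(i<j)
\]
for constants $w_2>0$, $w_3\in\R$, and $w_4>1$. It is Gaussian if its entries are. The GOE is the Gaussian case with $w_2=2$.
\end{defn}

\begin{defn}[Spike with rate $r$]
A spike is a random unit vector $\bx$ defined jointly with $H$. We denote by $\cS_\infty$ the set of all spikes. For $0\le r<\infty$, we write $\bx\in\cS_r$ if there is a deterministic probability measure $\mathcal X$ on the unit sphere such that, almost surely,
\[
 \p(\bx\in\cdot\mid H)\le e^{rN}\mathcal X(\cdot).
\]
\end{defn}

This is a bound of $rN$ nats on the maximal leakage \cite{IWK} from $H$ to $\bx$. The class $\cS_0$ consists of the spikes independent of $H$, and $\cS_r$ contains every spike chosen, with full knowledge of $H$, from a fixed list of at most $e^{rN}$ vectors. If $\bx\in\cS_r$, then the mutual information satisfies $I(\bx;H)\le rN$.

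A test is a measurable function $T$ of the data matrix with values in $[0,1]$, the probability of rejecting $\bH_0$. Its worst-case error is
\[
 \err_r(T)=\E\,T(H)+\sup_{\bx\in\cS_r}\E\big[1-T(H+\theta\bx\bx^T)\big].
\]
The eigenvalues of $H$ and $M$ are denoted by $\lambda_1\ge\dots\ge\lambda_N$ and $\mu_1\ge\dots\ge\mu_N$, respectively.

Let $P_k$ be the Chebyshev polynomial normalized by $P_k(\zeta+\zeta^{-1})=\zeta^k+\zeta^{-k}$. We call $f:\R\to\R$ analytic if it is analytic near $[-2,2]$, where we expand it as $f=\tau_0+\sum_{k\ge1}\tau_kP_k$. Set
\[
 L(f;A)=\Tr f(A)-N\int f\,\dd\rho,\qquad \sigma_1^2=w_2,\quad \sigma_2^2=2(w_4-1),\quad \sigma_k^2=2k\quad(k\ge3).
\]
We use the following known facts.

\begin{lem}\label{lem:known}
Let $H$ be a Wigner matrix.
\begin{enumerate}[(a)]
\item For analytic $f$, we have $L(f;H)\Rightarrow\cN(m_H(f),V_H(f))$, where
\[
 m_H(f)=\frac{f(2)+f(-2)}4-\frac{\tau_0}2+(w_2-2)\tau_2+(w_4-3)\tau_4,\qquad V_H(f)=\sum_{k\ge1}\sigma_k^2\tau_k^2 .
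\]
\item Define $\gamma_i\in[-2,2]$ by $\int_{\gamma_i}^2\dd\rho=i/N$. With probability tending to $1$, $\max_i|\lambda_i-\gamma_i|\le N^{-3/5}$.
\item For bounded continuous $\phi$, $\E|\langle\by,\phi(H)\by\rangle-\int\phi\,\dd\rho|^2\to0$ uniformly in deterministic unit vectors $\by$.
\end{enumerate}
\end{lem}

Part (a) is Theorem 1.1 of \cite{BY}, in the form used in \cite{CL}. Parts (b) and (c) are weak forms of Equation (2.33) and Theorem 2.12 of \cite{BEKYY}, applied to $(1+(w_2-1)/N)^{-1/2}H$.

\section{Main Results}\label{sec:main}

Our first result extends Theorems 3.1, 3.2, and 7.2 of \cite{CL}, which correspond to $I(\bx;H)=0$.

\begin{thm}\label{thm:CLT}
Let $H$ be a Wigner matrix, $0<\omega<1$, and $M=H+\theta\bx\bx^T$. Suppose that $\|\bx-\by\|=o_P(1)$ for some spike $\by$ with $I(\by;H)=o(N)$. Then, for every analytic $f$,
\[
 L(f;M)\Rightarrow\cN\Big(m_H(f)+\sum_{k\ge1}\theta^k\tau_k,\ V_H(f)\Big).
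\]
In particular, the error of the test of Chung and Lee converges to $\erfc(\sqrt{E_0(\omega)}/4)$.
\end{thm}

Stronger dependence calls for a different test. Let $\cK$ be the set of measurable functions $\xi:[-2,2]\to[0,1]$ with $\int\xi(t)\,\dd t=\theta$. One should think of $\xi(t)$ as the average distance, in units of the local spacing, by which the spike moves the eigenvalues near $t$. Define
\begin{gather}
 \Delta_k(\xi)=\int P_k'(t)\xi(t)\,\dd t,\qquad \cE(\xi)=\sum_{k\ge1}\frac{2\Delta_k(\xi)^2}{\sigma_k^2},\\
 \cR(\xi)=\frac12\int\log\Big(\frac{\pi\theta\rho(t)}{\sin\pi\xi(t)}\Big)\rho(t)\,\dd t-\frac14\int t\,\xi(t)\,\dd t .\label{eq:R}
\end{gather}
The functional $\cE$ measures how visible the displacement is, and $\cR$ is the rate needed to produce it. With the convention $\inf\emptyset=\infty$, set
\begin{equation}
 \cK_r=\{\xi\in\cK:\cR(\xi)\le r\},\qquad E(\omega,r)=\inf_{\xi\in\cK_r}\cE(\xi).
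\end{equation}

The set $\cK_r$ is convex and weakly compact (Lemma \ref{lem:MK}). If it is not empty, fix a degree $K\ge1$, let $\xi^{(K)}$ minimize $\sum_{k\le K}2\Delta_k^2/\sigma_k^2$ over $\cK_r$, and denote the minimum by $E^{(K)}$. Algorithm \ref{alg} uses the polynomial
\begin{equation}\label{eq:fK}
 f_K=\sum_{k=1}^K\frac{2\Delta_k(\xi^{(K)})}{\sigma_k^2}P_k,
\end{equation}
which depends neither on $N$ nor on the data.

\begin{algorithm}[ht]
\caption{Hypothesis test for a noise-dependent spike}\label{alg}
\KwData{$M$, parameters $w_2,w_4,\omega,r$, degree $K$}
\uIf{$\mu_1>2+N^{-1/2}$}{{\bf Reject} $\bH_0$\;}
\uElseIf{$\cK_r\ne\emptyset$ and $L(f_K;M)>m_H(f_K)+E^{(K)}/2$}{{\bf Reject} $\bH_0$\;}
\Else{{\bf Accept} $\bH_0$\;}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $H$ be a Wigner matrix, $\omega>0$, and $r\in[0,\infty]$. Set $e_*=\erfc(\sqrt{E(\omega,r)}/4)$, with $\erfc(\infty)=0$.
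\begin{enumerate}[(i)]
\item Suppose that $H$ is Gaussian or that $r\in\{0,\infty\}$. If $K=K_N\to\infty$ slowly enough, the test $T_N$ in Algorithm \ref{alg} satisfies $\limsup_N\err_r(T_N)\le e_*$.
\item If $T_N$ compares $L(f;M)$ with a threshold, for a fixed non-constant analytic $f$, then $\liminf_N\err_r(T_N)\ge e_*$.
\item If $H$ is Gaussian, then $\liminf_N\err_r(T_N)\ge e_*$ for every sequence of tests.
\end{enumerate}
In particular, $\inf_T\err_r(T)\to e_*$ for Gaussian noise.
\end{thm}

To evaluate $E(\omega,r)$, we introduce two functions. The complete elliptic integral
\[
 B(\kappa)=\int_0^{\pi/2}\frac{\cos^2\varphi}{\sqrt{1-\kappa\sin^2\varphi}}\,\dd\varphi
\]
increases from $\pi/4$ to $1$ on $[0,1]$. The function
\begin{equation}\label{eq:rc}
 r_c(\theta)=\begin{cases}\frac12\log\theta+\frac14(\theta-1)(\theta-3)&\text{if }1\le\theta\le3,\\[2pt] \frac12\log\frac{\theta}{4-\theta}&\text{if }3\le\theta<4\end{cases}
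\end{equation}
is an increasing bijection from $[1,4)$ to $[0,\infty)$. Let $\omega_c(r)=(r_c^{-1}(r))^2$ and $\omega_c(\infty)=16$.

\begin{thm}\label{thm:value}
\begin{enumerate}[(a)]
\item $E(\omega,r)<\infty$ if and only if $\omega<\omega_c(r)$.
\item If $\omega<1$, then $E(\omega,0)=E_0(\omega)$, and $E(\omega,r)<E_0(\omega)$ for every $r>0$.
\item If $\omega\le\pi^2$, then $E(\omega,\infty)=2\omega/w_2$. If $\pi^2<\omega<16$, let $\kappa\in(0,1)$ solve $B(\kappa)=\pi/\sqrt\omega$. Then
\[
 E(\omega,\infty)=\frac{2\omega}{w_2}+\frac{1-\kappa}{\kappa}\Big(\omega-4\sqrt\omega\,B(1-\kappa)\Big).
\]
\end{enumerate}
\end{thm}

Theorems \ref{thm:main}(ii) and \ref{thm:value}(b) show that, for every Wigner noise, the order $o(N)$ in Theorem \ref{thm:CLT} cannot be replaced by $rN$ with $r>0$.

\begin{rem}\label{rem:odd}
Replacing $\xi$ by its even part preserves $\cK$, keeps $\Delta_k$ for odd $k$, and makes $\Delta_k$ vanish for even $k$. Hence, for $r=\infty$, the polynomial $f_K$ is odd and $m_H(f_K)=0$. The test then requires only $\omega$ and $w_2$.
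\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Sparse spikes}
Let $\bx$ have at most $k=o(N)$ nonzero entries, with positions and values chosen after seeing $H$. The set of such vectors has a $(k/N)$-net with at most $\binom Nk(3N/k)^k=e^{o(N)}$ points. Theorem \ref{thm:CLT} applies with $\by$ a nearest point of the net, so no such choice changes the limiting error of \cite{CL}.

\subsection{The trace}
Since $\Delta_1=\theta$ on $\cK$, we always have $E(\omega,r)\ge2\omega/w_2$, which corresponds to the test based on $\Tr M$. The only function with $\Delta_1=\theta$ and $\Delta_k=0$ for all $k\ge2$ is $\theta\rho$; see \eqref{eq:sine}. For Gaussian noise, the trace is therefore minimax exactly when
\[
 \theta\le\pi\qquad\text{and}\qquad r\ge\frac12\int\log\Big(\frac{\pi\theta\rho}{\sin\pi\theta\rho}\Big)\dd\rho .
\]
For the GOE with $\omega=0.8$, the minimax error rises from about $0.65$ at $r=0$ to about $0.75$ at $r=\infty$. With $r=\infty$ and $\omega=\pi^2$, it is still about $0.27$.

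\section{Central Limit Theorem}\label{sec:CLT}

From now on $M=H+\theta\bx\bx^T$.

\subsection{The spectral shift function}
The spectral measure $\nu_N$ of the pair $(H,\bx)$ is defined by $\int\phi\,\dd\nu_N=\langle\bx,\phi(H)\bx\rangle$. By the interlacing $\mu_1\ge\lambda_1\ge\mu_2\ge\dots\ge\mu_N\ge\lambda_N$, the function $\xi_N=\sum_i\mathbf 1_{[\lambda_i,\mu_i)}$ takes values in $\{0,1\}$. Its integral is $\Tr M-\Tr H=\theta$. Writing $F_\xi(z)=\int(t-z)^{-1}\xi(t)\,\dd t$, we have
\begin{gather}
 \Tr f(M)-\Tr f(H)=\int f'(t)\xi_N(t)\,\dd t,\label{eq:trace}\\
 e^{F_{\xi_N}(z)}=\prod_{i=1}^N\frac{\mu_i-z}{\lambda_i-z}=1+\theta s_{\nu_N}(z).\label{eq:det}
\end{gather}
The last equality is the matrix determinant lemma, and it holds for all $z$ outside the spectrum of $H$. None of these identities involves the joint law of $\bx$ and $H$.

For $b\ge2$, define $\cK[b]$ in the same way as $\cK$, with $[-b,b]$ in place of $[-2,2]$, and extend its elements by zero. It is compact and metrizable in the weak-$*$ topology. For a function $p$ such that $\log p$ is bounded and continuous, let
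\[
 J_p(\nu)=\int\log p\,\dd\rho-\log\int p\,\dd\nu .
\]

\begin{lem}\label{lem:MK}
\begin{enumerate}[(a)]
\item The relation $e^{F_\xi}=1+\theta s_{\nu_\xi}$ defines a homeomorphism $\xi\mapsto\nu_\xi$ from $\cK[b]$ onto the set of probability measures $\nu$ on $[-b,b]$ with $\theta\int(b-t)^{-1}\dd\nu\le1$.
\item For $\xi\in\cK$ and $0<|\zeta|<1$, we have $F_\xi(\zeta+\zeta^{-1})=-\sum_{k\ge1}\Delta_k(\xi)\zeta^k/k$.
\item For $\xi\in\cK$, we have $2\cR(\xi)=\KL(\rho\,\|\,\nu_\xi)=\sup_pJ_p(\nu_\xi)$. The functional $\cR$ is convex, and $\cK_r$ is convex and compact.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is classical \cite{AD,Kerov}, and we recall the argument. On the upper half-plane, $0<\operatorname{Im}F_\xi<\pi$. Thus $(e^{F_\xi}-1)/\theta$ has positive imaginary part there, is real on $\R\setminus[-b,b]$, and equals $-1/z+O(z^{-2})$ at infinity. It is therefore the Stieltjes transform of a probability measure on $[-b,b]$, and $e^{F_\xi}>0$ on $(b,\infty)$ gives the inequality. Conversely, the inequality makes $1+\theta s_\nu$ positive on $\R\setminus[-b,b]$. Its logarithm is real there, has imaginary part in $(0,\pi)$ on the upper half-plane, and equals $-\theta/z+O(z^{-2})$. Hence it is $F_\xi$ for a unique $\xi\in\cK[b]$. The map is a continuous bijection on a compact space, so it is a homeomorphism.

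For (b), differentiate $\log(1-\zeta t+\zeta^2)=-\sum_kP_k(t)\zeta^k/k$ in $t$ and integrate against $\xi$.

For (c), let $\nu'$ be the density of the absolutely continuous part of $\nu_\xi$. Taking boundary values in (a), we get for almost every $t$ that
\begin{equation}\label{eq:density}
 \pi\theta\,\nu'(t)=e^{\operatorname{Re}F_\xi(t+\ii0)}\sin\pi\xi(t).
\end{equation}
The Hilbert transform is antisymmetric on $L^2$ and $\operatorname{Re}s_\rho(t+\ii0)=-t/2$ on $[-2,2]$, so
\[
 \int\operatorname{Re}F_\xi(t+\ii0)\,\dd\rho(t)=\frac12\int t\,\xi(t)\,\dd t .
\]
Hence $\KL(\rho\|\nu_\xi)=\int\log(\rho/\nu')\,\dd\rho=2\cR(\xi)$. The second equality in (c) is the Donsker--Varadhan formula, and it shows that $\cR$ is lower semicontinuous. Convexity follows from \eqref{eq:R}, since $-\log\sin$ is convex on $[0,\pi]$.
\end{proof}

Since $\int(2-t)^{-1}\dd\rho=1$, for $\theta\le1$ there is $\xi_0\in\cK$ with $\nu_{\xi_0}=\rho$. From $s_\rho(\zeta+\zeta^{-1})=-\zeta$, we obtain
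\begin{equation}\label{eq:xi0}
 \Delta_k(\xi_0)=\theta^k,\qquad \cK_0=\{\xi_0\}.
\end{equation}

\begin{lem}\label{lem:shift}
Let $\xi\in\cK$. Let $(H,\bx)$ have any joint law such that $\|H\|\le2+o_P(1)$ and $\nu_N\to\nu_\xi$ weakly in probability. Then $\|M\|\le2+o_P(1)$ and, for analytic $f$,
\[
 \Tr f(M)-\Tr f(H)=\sum_{k\ge1}\tau_k\Delta_k(\xi)+o_P(1).
\]
\end{lem}

\begin{proof}
Fix $z>2$. The product in \eqref{eq:det} converges in probability to $e^{F_\xi(z)}>0$. When $\lambda_1<z$, its factors with $i\ge2$ are positive by interlacing. Thus $\mu_1<z$ with probability tending to $1$, and the bound on $\|M\|$ follows because $\mu_N\ge\lambda_N$. Lemma \ref{lem:MK}(a) with $b=3$ now gives $\xi_N\to\xi$ in probability. We conclude from \eqref{eq:trace} and $\int f'\xi=\sum_k\tau_k\Delta_k(\xi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:CLT}}
By Lemma \ref{lem:known}(a), Lemma \ref{lem:shift}, and \eqref{eq:xi0}, the CLT follows once $\nu_N\to\rho$ in probability. Since $\|H\|\le3$ with probability tending to $1$, it suffices to show that $s_{\nu_N}(z)\to s_\rho(z)$ in probability for each real $z\ge4$, and we may assume that $\bx=\by$. Set
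\[
 \Phi_{\bx}(A)=\sup_{\|\bv\|\le1}\big\{2\langle\bx,\bv\rangle-\langle\bv,(z-A)\bv\rangle\big\}.
\]
This function of $A$ is convex and $1$-Lipschitz in the operator norm. It equals $\langle\bx,(z-A)^{-1}\bx\rangle$ when $\|A\|\le3$.

Fix $0<\epsilon<1/4$. Write $H=H'+H''$, where $H'_{ij}$ is $H_{ij}\mathbf 1(\sqrt N|H_{ij}|\le D)$ minus its mean. Lata{\l}a's theorem \cite{Lat} states that a matrix $X$ with independent centered entries satisfies
\[
 \E\|X\|\le C\Big[\max_i\Big(\sum_j\E X_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E X_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E X_{ij}^4\Big)^{1/4}\Big].
\]
Applied to the two triangular parts of $H''$, it gives $\E\|H''\|=O(1/D)$, because the eighth moments are bounded. We fix $D$ so that $\p(\|H''\|>\epsilon)\le\epsilon$ for all $N$.

Consider first a deterministic $\bx$. By Lemma \ref{lem:known}(c), every median of $\Phi_{\bx}(H')$ is within $2\epsilon$ of $-s_\rho(z)$ for large $N$, uniformly in $\bx$. Talagrand's inequality \cite{Tal} states that a convex $1$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$. Hence the event
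\[
 \Omega=\{|\Phi_{\bx}(H')+s_\rho(z)|>3\epsilon\}
\]
has probability at most $4e^{-cN}$, where $c=\epsilon^2/(128D^2)$.

The same bound holds under the product $\Q$ of the marginal laws of $\bx$ and $H$. The data processing inequality gives $I(\bx;H)\ge\p(\Omega)\log(1/\Q(\Omega))-\log2$, so $\p(\Omega)\to0$. Therefore
\[
 \limsup_N\p\big(|s_{\nu_N}(z)-s_\rho(z)|>4\epsilon\big)\le\epsilon,
\]
which proves the CLT.

The test of \cite{CL} uses $\tau_k=2\theta^k/\sigma_k^2$ and places the threshold midway between the two limiting means. These means differ by $E_0(\omega)$ and the variance is $2E_0(\omega)$, which gives the stated error. \qed

\section{Error of the Test}\label{sec:upper}

For a positive function $p$ and a symmetric matrix $A$, let
\begin{equation}\label{eq:k}
 k_p(A,\bx)=(\det p(A))^{1/2}\langle\bx,p(A)\bx\rangle^{-N/2}.
\end{equation}
Let $\bg$ be a standard Gaussian vector and $\bv=p(A)^{-1/2}\bg$. Integration in polar coordinates shows that $k_p(A,\cdot)$ is the density of $\bv/\|\bv\|$ with respect to the uniform probability measure on the sphere.

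\begin{lem}\label{lem:confine}
Suppose that $H$ is Gaussian or that $r\in\{0,\infty\}$. For every open subset $O$ of $\cK[3]$ containing $\cK_r$,
\[
 \sup_{\bx\in\cS_r}\p\big(\mu_1\le2+N^{-1/2},\ \xi_N\notin O\big)\to0 .
\]
\end{lem}

\begin{proof}
For $r<\infty$, we first claim that for each $p$ and each $\epsilon>0$,
\begin{equation}\label{eq:claim}
 \sup_{\bx\in\cS_r}\p\big(J_p(\nu_N)>2r+\epsilon\big)\to0 .
\end{equation}
If $r=0$, this follows from Lemma \ref{lem:known}(c), since $J_p(\rho)\le0$ by Jensen's inequality.

If $H$ is a GOE matrix, orthogonal invariance gives $\E\,k_p(H,\by)=1$ for every deterministic unit vector $\by$. Hence $\E\,k_p(H,\bx)\le e^{rN}$ for $\bx\in\cS_r$. We also have $\frac2N\log k_p(H,\bx)=J_p(\nu_N)+o_P(1)$, with an error that depends only on $H$. Markov's inequality gives \eqref{eq:claim}.

For Gaussian $H$ with $w_2\ne2$, multiply the diagonal by $\sqrt{2/w_2}$ to obtain a GOE matrix $H^\circ$. The class $\cS_r$ is unchanged. Since $\|H-H^\circ\|=o_P(1)$, polynomial approximation gives $\|p(H)-p(H^\circ)\|=o_P(1)$, and \eqref{eq:claim} follows again.

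By Lemma \ref{lem:MK}(c), the set $O$ and the open sets $\{\xi:J_p(\nu_\xi)>2r+\epsilon\}$ cover $\cK$. (For $r=\infty$, the set $O$ alone does.) Choose a finite subcover. The compact sets $\cK[b]$ decrease to $\cK$ as $b\downarrow2$, so the subcover also covers $\cK[b]$ for some $b>2$. For large $N$, we have $\xi_N\in\cK[b]$ whenever $\|H\|$ and $\mu_1$ are at most $2+N^{-1/2}$. The lemma follows from \eqref{eq:claim}, Lemma \ref{lem:known}(b), and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Under $\bH_0$, the first step of Algorithm \ref{alg} rejects with probability tending to $0$. If $\cK_r=\emptyset$, we conclude from Lemma \ref{lem:confine} with $O=\emptyset$.

Otherwise, fix $K$. Since $\cK_r$ is convex, the first-order condition at $\xi^{(K)}$ reads
\[
 \int f_K'\,\xi=\sum_{k\le K}\frac{2\Delta_k(\xi^{(K)})\Delta_k(\xi)}{\sigma_k^2}\ge E^{(K)}\qquad(\xi\in\cK_r).
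\]
Apply Lemma \ref{lem:confine} with $O=\{\xi:\int f_K'\xi>E^{(K)}-\epsilon\}$. By \eqref{eq:trace}, outside an event whose probability tends to $0$ uniformly in $\bx\in\cS_r$, a Type-II error implies
\[
 L(f_K;H)\le m_H(f_K)-E^{(K)}/2+\epsilon .
\]
This event does not involve the spike. We have $V_H(f_K)=2E^{(K)}>0$ and $\epsilon$ is arbitrary, so Lemma \ref{lem:known}(a) bounds the upper limit of each of the two errors by $\frac12\erfc(\sqrt{E^{(K)}}/4)$.

The sequence $E^{(K)}$ is nondecreasing and at most $E(\omega,r)$. If $\xi\in\cK_r$ is a limit point of $\xi^{(K)}$, every partial sum of $\cE(\xi)$ is at most $\lim_KE^{(K)}$. Thus $E^{(K)}\uparrow E(\omega,r)$, and a diagonal argument provides $K_N$.
\end{proof}

\begin{rem}\label{rem:nonuniv}
For $0<r<\infty$, the estimate \eqref{eq:claim} does not hold for all Wigner matrices. If $\bx$ is the normalized first column of $H$, then $\nu_N\to t^2\rho$, and $\frac12\KL(\rho\|t^2\rho)=\frac12$. For i.i.d.\ discrete entries with entropy $h<\frac12$, however, $\bx$ lies in a fixed list of $e^{(h+o(1))N}$ vectors with probability tending to $1$.
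\end{rem}

\section{Optimality of the Test}\label{sec:lower}

We may assume that $E(\omega,r)<\infty$, since otherwise $e_*=0$.

\subsection{Construction of the spike}
Call $\xi\in\cK$ \emph{regular} if $\Delta_k(\xi)$ decays exponentially and $\eta\rho\le\xi\le1-\eta$ for some $\eta>0$. The next lemma is proved in Appendix \ref{sec:app}.

\begin{lem}\label{lem:regular}
Suppose that $r>0$ and $E(\omega,r)<\infty$. For every $\epsilon>0$, there is a regular $\xi$ with $\cR(\xi)<r$ and $\cE(\xi)\le E(\omega,r)+\epsilon$.
\end{lem}

For $r>0$, we fix such a function $\xi$. For $r=0$, Theorem \ref{thm:value}(a) gives $\theta<1$, and we take $\xi=\xi_0$. It is regular because $\pi\xi_0(2\cos\varphi)=\arg(1-\theta e^{-\ii\varphi})$. In both cases, it suffices to prove the lower bounds with $\erfc(\sqrt{\cE(\xi)}/4)$ in place of $e_*$.

Write $\nu=\nu_\xi$, $\Delta_k=\Delta_k(\xi)$, and $z=\zeta+\zeta^{-1}$. The function
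\[
 u(\zeta)=\exp\Big(-\sum_{k\ge1}\frac{\Delta_k}k\zeta^k\Big)
\]
is analytic and has no zeros in a disk of radius larger than $1$. For $|\zeta|<1$, it equals $1+\theta s_\nu(z)$. Define $p$ and $q$ by
\begin{equation}\label{eq:pq}
 \frac1{p(z)}=\frac{u(\zeta^{-1})-u(\zeta)}{\theta(\zeta-\zeta^{-1})},\qquad q(z)=p(z)\,u(\zeta)\,u(\zeta^{-1}).
\end{equation}
The first expression is invariant under $\zeta\mapsto\zeta^{-1}$ and has removable singularities at $\pm1$, so it is analytic in $z$ near $[-2,2]$. On $[-2,2]$, it equals $\nu'/\rho=|u|\sin(\pi\xi)/(\pi\theta\rho)$, which is bounded away from $0$ by regularity. Thus $p$ and $q$ are analytic near $[-2,2]$ and positive on it.

Since $s_\nu$ is bounded, $\nu$ has no singular part, and $\nu=\rho/p$. Similarly, $s_\nu/(1+\theta s_\nu)$ is bounded and is the Stieltjes transform of a probability measure $\tilde\nu$ with density $\nu'/|u|^2=\rho/q$. We record that
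\begin{equation}\label{eq:ids}
 \frac12\int\log p\,\dd\rho=\cR(\xi),\qquad \frac12\log\frac pq=\sum_{k\ge1}\frac{\Delta_k}{2k}P_k,\qquad \theta\int t\,\dd\nu+\frac{\theta^2}2=\frac{\Delta_2}2 .
\end{equation}
These follow, in order, from Lemma \ref{lem:MK}(c), from \eqref{eq:pq}, and from the coefficient of $z^{-2}$ in $e^{F_\xi}=1+\theta s_\nu$.

Fix an ellipse $\Gamma$ with foci $\pm2$ such that $p$ and $q$ are analytic and nonzero on and inside it. Redefine $p$ and $q$ on the part of $\R$ outside $\Gamma$ so that they are smooth, positive, and constant near infinity. For $\xi=\xi_0$, we keep $p\equiv1$.

Given $H$, we draw the spike from the density $k_p(H,\cdot)$ in \eqref{eq:k}. The next lemma describes this spike and its counterpart built from $q$.

\begin{lem}\label{lem:sample}
Let $h\in\{p,q\}$ and let $A$ be a Wigner matrix. Given $A$, let $\bx$ have density $k_h(A,\cdot)$. Set
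\[
 Z_N(z)=\sqrt N\big(\langle\bx,(A-z)^{-1}\bx\rangle-s_{\rho/h}(z)\big),\qquad Y_N=N\sum_iA_{ii}x_i^2-\Tr A .
\]
\begin{enumerate}[(a)]
\item The spectral measure of $(A,\bx)$ converges weakly in probability to $\rho/h$.
\item If $A$ is Gaussian, then $N\sum_ix_i^4=3+o_P(1)$. Moreover, every subsequence has a further subsequence along which the conditional law of $(Z_N,Y_N)$ given $A$ converges weakly, in probability, to a deterministic law on $C(\Gamma)\times\R$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\Sigma=h(A)^{-1}$, $\bv=\Sigma^{1/2}\bg$, and $\bx=\bv/\|\bv\|$. For bounded continuous $\phi$, the variable $N^{-1}\langle\bv,\phi(A)\bv\rangle$ has conditional mean $N^{-1}\Tr(\phi/h)(A)$ and conditional variance $O(1/N)$. This proves (a), and also that $\|\bv\|^2/N\to1$.

For (b), Lemma \ref{lem:known}(c) gives
\begin{equation}\label{eq:diag}
 \frac1N\sum_i\E\Big|\phi(A)_{ii}-\int\phi\,\dd\rho\Big|^2\to0 .
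\end{equation}
The variable $N^{-1}\sum_iv_i^4$ has conditional mean $3N^{-1}\sum_i\Sigma_{ii}^2$, which tends to $3$ by \eqref{eq:diag}. Its conditional variance is $O(1/N)$ by the Gaussian Poincar\'e inequality. This proves the first claim.

Let $D$ be the diagonal part of $A$, and set
\[
 \psi_z(t)=\frac{(t-z)^{-1}-s_{\rho/h}(z)}{h(t)},\qquad U_z=N^{-1/2}\psi_z(A),\qquad U=\Sigma^{1/2}D\Sigma^{1/2}.
\]
Then
\begin{equation}\label{eq:quadratic}
 Z_N(z)=\frac N{\|\bv\|^2}\langle\bg,U_z\bg\rangle,\qquad Y_N+\Tr A=\frac N{\|\bv\|^2}\langle\bg,U\bg\rangle .
\end{equation}
We determine the conditional means and covariances of these quadratic forms. All limits are in probability.

First, $\|U_z\|\to0$ and $\|U\|\to0$. Since $\int\psi_z\,\dd\rho=0$, Lemma \ref{lem:known}(b) gives
\[
 \sup_{z\in\Gamma}|\Tr U_z|\to0,\qquad \Tr U_zU_{z'}\to\int\psi_z\psi_{z'}\,\dd\rho .
\]
Next, $\Tr A$ and $\|D\|_{HS}$ have bounded moments. By \eqref{eq:diag} and the Cauchy--Schwarz inequality,
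\[
 \Tr UU_z=N^{-1/2}\sum_iA_{ii}\,(\psi_z/h)(A)_{ii}\to0 .
\]
It remains to consider
\[
 S_1=\Tr U-\Tr A=\sum_iA_{ii}(\Sigma_{ii}-1),\qquad S_2=\Tr U^2=\Tr(D\Sigma)^2 .
\]
The map $A\mapsto\Sigma$ is Lipschitz in the Hilbert--Schmidt norm, because $1/h$ is Lipschitz. Gaussian integration by parts gives $\E S_1=\frac{w_2}N\sum_i\E[\partial\Sigma_{ii}/\partial A_{ii}]=O(1)$. Also, $\E S_2\le C\,\E\|D\|_{HS}^2=O(1)$. The Poincar\'e inequality gives
\[
 \Var S_1\le\frac CN\E\Big[\sum_i(\Sigma_{ii}-1)^2+\|D\|_{HS}^2\Big]\to0,\qquad \Var S_2\le\frac CN\E\big[\|D\|_{HS}^2+\|D\|_{HS}^4\big]\to0 .
\]
Thus $S_1$ and $S_2$ converge to constants along a further subsequence.

Centered Gaussian quadratic forms are jointly asymptotically Gaussian if their operator norms vanish and their covariances converge. To see this, diagonalize a real linear combination and apply Lyapunov's theorem. The increment of the centered form between $z$ and $z'$ has conditional second moment $O(|z-z'|^2)$, so Kolmogorov's criterion gives tightness in $C(\Gamma)$. The claim now follows from \eqref{eq:quadratic}.
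\end{proof}

By Lemma \ref{lem:sample}(a) and \eqref{eq:ids}, our spike satisfies $N^{-1}\log k_p(H,\bx)\to\cR(\xi)$ in probability. If $0<r<\infty$, replace $\bx$ by an independent uniform vector on the event $k_p(H,\bx)>e^{rN}-1$. The new spike has conditional density at most $e^{rN}$, so it lies in $\cS_r$. It differs from $\bx$ with probability $o(1)$, since $\cR(\xi)<r$. For $r\in\{0,\infty\}$, no change is needed. We may therefore prove the lower bounds with the unmodified spike.

\subsection{Proof of Theorem \ref{thm:main}(ii)}
By Lemmas \ref{lem:shift} and \ref{lem:sample}(a), the statistic is asymptotically Gaussian under both hypotheses, with variance $V_H(f)>0$ and with means that differ by $d=\sum_k\tau_k\Delta_k$. Any sequence of thresholds therefore has error at least $\erfc(|d|/\sqrt{8V_H(f)})-o(1)$. The Cauchy--Schwarz inequality gives $d^2\le V_H(f)\,\cE(\xi)/2$, as required. \qed

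\subsection{Proof of Theorem \ref{thm:main}(iii)}
We compare two laws of the pair $(M,\bx)$, with $H=M-\theta\bx\bx^T$ in both.
\begin{itemize}
\item Under $\p$, the matrix $H$ is the Gaussian Wigner matrix and $\bx$ has conditional density $k_p(H,\cdot)$.
\item Under $\Q$, the matrix $M$ is the Gaussian Wigner matrix and $\bx$ has conditional density $k_q(M,\cdot)$.
\end{itemize}
The law of $M$ is the alternative under $\p$ and the null under $\Q$. Thus, with $\Lambda=\dd\p/\dd\Q$, every test has error at least
\begin{equation}\label{eq:NP}
 \E_\Q\min\big(1,\E_\Q[\Lambda\mid M]\big).
\end{equation}

\subsubsection*{Step 1: The joint likelihood ratio}
The density of the noise is proportional to $\exp(-\frac N4\Tr H^2-\frac{N\chi}2\sum_iH_{ii}^2)$, where $\chi=\frac1{w_2}-\frac12$. For fixed $\bx$, the map $H\mapsto M$ is a translation. Hence
\begin{equation}\label{eq:Lambda}
 \log\Lambda=\frac12\big(\Tr\log p(H)-\Tr\log q(M)\big)+\frac N2\Psi+\chi\theta N\sum_iM_{ii}x_i^2-\frac{\chi\theta^2}2N\sum_ix_i^4,
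\end{equation}
where
\[
 \Psi=\theta\langle\bx,H\bx\rangle+\frac{\theta^2}2+\log\langle\bx,q(M)\bx\rangle-\log\langle\bx,p(H)\bx\rangle .
\]

Let $a(z)=\langle\bx,(H-z)^{-1}\bx\rangle$, $\tilde a(z)=\langle\bx,(M-z)^{-1}\bx\rangle$, and $\delta=a-s_\nu$. The resolvent identity gives $\tilde a=a/(1+\theta a)$, or equivalently $a=\tilde a/(1-\theta\tilde a)$. On $\Gamma$, we abbreviate $u=1+\theta s_\nu$.

Under $\p$, Lemma \ref{lem:sample} applies with $(A,h)=(H,p)$, and $\sqrt N\delta=Z_N$.

Under $\Q$, it applies with $(A,h)=(M,q)$. For real $z<-2$,
\[
 \frac{\det(H-z)}{\det(M-z)}=1-\theta\tilde a(z)\to\frac1{1+\theta s_\nu(z)}>0 .
\]
By interlacing, as in Lemma \ref{lem:shift}, this implies $\|H\|\le2+o_P(1)$. Expanding $a=\tilde a/(1-\theta\tilde a)$ about $s_{\tilde\nu}$, we obtain $\nu_N\to\nu$ and
\begin{equation}\label{eq:deltaQ}
 \sqrt N\delta=u^2Z_N+o_P(1)\qquad\text{in }C(\Gamma).
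\end{equation}

Consequently, under both laws, Lemma \ref{lem:shift} applies, both spectra lie inside $\Gamma$ with probability tending to $1$, and $\sqrt N\delta$ is tight.

\subsubsection*{Step 2: Cancellation of the terms of order $N$ and $\sqrt N$}
Write $[\phi;a]=-\frac1{2\pi\ii}\oint_\Gamma\phi(z)a(z)\,\dd z$. When both spectra lie inside $\Gamma$, Cauchy's formula gives
\[
 \Psi=\theta[z;a]+\frac{\theta^2}2+\log\Big[q;\frac a{1+\theta a}\Big]-\log[p;a].
\]
The right-hand side is a smooth function of $a\in C(\Gamma)$ near $s_\nu$, and it does not depend on $N$. At $a=s_\nu$, both logarithms vanish and its value is $\Delta_2/2$, by \eqref{eq:ids}. Its derivative there in the direction $\delta$ is $[\theta z+q/u^2-p;\,\delta]$. By \eqref{eq:pq},
\[
 \theta z+\frac q{u^2}-p=\theta z+\frac{\theta(\zeta-\zeta^{-1})}{u(\zeta)}\qquad(|\zeta|<1).
\]
This function extends analytically to the complement of $[-2,2]$. It is bounded at infinity, because $u(0)=1$. On the other hand, $\delta$ is the difference of the Stieltjes transforms of two probability measures, so it is analytic outside $\Gamma$ and is $O(z^{-2})$. Sending the contour to infinity shows that the derivative vanishes. Therefore
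\begin{equation}\label{eq:Psi}
 \frac N2\Psi=\frac{N\Delta_2}4+G(\sqrt N\delta)+o_P(1)
\end{equation}
for a fixed continuous real quadratic form $G$ on $C(\Gamma)$.

Let $f_\xi=\frac12\log(p/q)+\chi\theta t$. Since $w_4=3$, \eqref{eq:ids} gives $f_\xi=\sum_k\Delta_kP_k/\sigma_k^2$. We have $\int P_2\,\dd\rho=-1$ and $\int P_k\,\dd\rho=0$ for all other $k\ge1$, so $\int f_\xi\,\dd\rho=-\Delta_2/4$. By Lemma \ref{lem:shift}, $\Tr\log p(M)-\Tr\log p(H)$ converges to a constant. Combining \eqref{eq:Lambda} and \eqref{eq:Psi}, we obtain under both laws
\begin{equation}\label{eq:expansion}
 \log\Lambda=L(f_\xi;M)+G(\sqrt N\delta)+\chi\theta\Big(N\sum_iM_{ii}x_i^2-\Tr M\Big)+c+o_P(1)
\end{equation}
for a constant $c$.

\subsubsection*{Step 3: Integrating out the spike}
Under $\p$, every term in \eqref{eq:expansion} is tight. For the first term this follows from Lemmas \ref{lem:known}(a) and \ref{lem:shift}, and the expression in parentheses equals $Y_N+2\theta+o_P(1)$. Since $\E_\Q[\Lambda\mathbf 1(\Lambda>n)]=\p(\Lambda>n)$, the variables $\Lambda$ are uniformly integrable under $\Q$.

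Now work under $\Q$, along a subsequence as in Lemma \ref{lem:sample}(b). Let $X_N=L(f_\xi;M)$ and $W_N=\log\Lambda-X_N$. Then $X_N$ converges in law to a Gaussian variable $X$ with variance $V_H(f_\xi)=\cE(\xi)/2$. By \eqref{eq:deltaQ} and \eqref{eq:expansion}, $W_N$ is a fixed continuous function of $(Z_N,Y_N)$, up to $o_P(1)$. Its conditional law given $M$ thus converges in probability to a deterministic law.

It follows that $(X_N,W_N)\Rightarrow(X,W)$ with $X$ and $W$ independent. Uniform integrability yields $\E e^X\,\E e^W=1$. For each $n$,
\[
 \E_\Q[\Lambda\mid M]\ge e^{X_N}\E_\Q[\min(e^{W_N},n)\mid M]=e^{X_N}\big(\E\min(e^W,n)+o_P(1)\big).
\]
Letting $N\to\infty$ and then $n\to\infty$, we find that the lower limit of \eqref{eq:NP} is at least
\[
 \E\min\Big(1,\frac{e^X}{\E e^X}\Big)=\erfc\Big(\sqrt{\Var(X)/8}\Big)=\erfc\Big(\frac{\sqrt{\cE(\xi)}}4\Big).
\]
Every subsequence has a further subsequence to which this argument applies, so the bound holds along the full sequence. \qed

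\section{Conclusion and Future Works}\label{sec:concl}

We showed that the theorem of Chung and Lee tolerates $o(N)$ information between the spike and the noise, and no more. For Gaussian noise, it is the endpoint $r=0$ of a family of exact minimax results, each attained by an LSS together with the largest eigenvalue.

Two questions on non-Gaussian noise remain open. The first is to find the best error for $0<r<\infty$, which in view of Remark \ref{rem:nonuniv} may depend on more than the moments. The second is to decide how much of the gain from an entrywise transformation \cite{PWBM,CL,CHL2} survives when the spike depends on the noise.

\appendix
\section{Computation of the limiting error}\label{sec:app}

From $P_k(2\cos\varphi)=2\cos k\varphi$, we obtain the sine expansions on $[0,\pi]$
\begin{equation}\label{eq:sine}
 \xi(2\cos\varphi)=\sum_{k\ge1}\frac{\Delta_k(\xi)}{\pi k}\sin k\varphi,\qquad \rho(2\cos\varphi)=\frac{\sin\varphi}\pi .
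\end{equation}

\subsection{Proof of Theorem \ref{thm:value}(a) and Lemma \ref{lem:regular}}
If $\theta>4$, then $\cK$ is empty. If $\theta=4$, its only element is $\xi\equiv1$, which has $\Delta_k=4$ for all odd $k$ and hence $\cE=\infty$. Assume from now on that $\theta<4$, and set $r_c(\theta)=0$ for $\theta<1$.

\begin{lem}\label{lem:rc}
We have $\min_\cK\cR=r_c(\theta)$. If $\theta\ge1$, the minimizer $\xi_*$ is unique and $\cE(\xi_*)=\infty$.
\end{lem}

\begin{proof}
The case $\theta<1$ follows from \eqref{eq:xi0}. Otherwise, put
\[
 (\alpha,C)=\begin{cases}(2-\theta,\ \theta)&\text{if }1\le\theta\le3,\\ (-1,\ \theta/(4-\theta))&\text{if }3\le\theta<4,\end{cases}
\]
and
\[
 p_*(t)=C\,\frac{1+\alpha^2-\alpha t}{2-t}=C\alpha+\frac{C(1-\alpha)^2}{2-t},\qquad \nu_*=\frac\rho{p_*}+\Big(1-\frac{2-\alpha}C\Big)\delta_{-2}.
\]
The generating functions of the Chebyshev polynomials give, for $|\alpha|\le1$,
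\[
 \int\frac{\dd\rho}{1+\alpha^2-\alpha t}=1,\qquad\int\frac{t\,\dd\rho}{1+\alpha^2-\alpha t}=\alpha,\qquad\int\log(1+\alpha^2-\alpha t)\,\dd\rho=\frac{\alpha^2}2 .
\]
It follows that $\nu_*$ is a probability measure with $\theta\int(2-t)^{-1}\dd\nu_*=1$, so $\nu_*=\nu_{\xi_*}$ for some $\xi_*\in\cK$. Moreover,
\[
 \KL(\rho\|\nu_*)=\int\log p_*\,\dd\rho=\log C+\frac{\alpha^2-1}2=2r_c(\theta).
\]

For any $\xi\in\cK$, Lemma \ref{lem:MK}(a) gives $\int p_*\,\dd\nu_\xi\le C\alpha+C(1-\alpha)^2/\theta=1$. By Jensen's inequality,
\[
 2\cR(\xi)-2r_c(\theta)=-\int\log\frac{p_*\nu'}\rho\,\dd\rho\ge-\log\int p_*\nu'\,\dd t\ge0 .
\]
Equality forces $\nu'=\rho/p_*$, and it forces the singular part of $\nu_\xi$ to be carried by $\{p_*=0\}\subset\{-2\}$. Hence it forces $\nu_\xi=\nu_*$.

Finally, $\nu_*$ is at most a constant multiple of $\rho$ near $t=2$. As $z=\zeta+\zeta^{-1}\downarrow2$, we therefore have
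\[
 e^{F_{\xi_*}(z)}=\theta(z-2)\int\frac{\dd\nu_*(t)}{(2-t)(z-t)}=O(\sqrt{z-2})=O(1-\zeta).
\]
If $\cE(\xi_*)$ were finite, Lemma \ref{lem:MK}(b) and the Cauchy--Schwarz inequality would give $|F_{\xi_*}(z)|=O(|\log(1-\zeta)|^{1/2})$, a contradiction.
\end{proof}

Thus $E(\omega,r)=\infty$ if $\theta\ge1$ and $r\le r_c(\theta)$. If $\theta<1$, then $E(\omega,r)\le\cE(\xi_0)<\infty$. It remains to prove that $E(\omega,r)$ is finite, and that the conclusion of Lemma \ref{lem:regular} holds, whenever $r>r_c(\theta)$.

We use a smoothing operation. Suppose that $\xi\in\cK$ satisfies
\begin{equation}\label{eq:bounds}
 \eta\rho\le\xi\le1-\eta\qquad\text{for some }\eta>0 .
\end{equation}
For $1-\eta/2<\beta<1$, define $\xi^\beta$ by $\Delta_k(\xi^\beta)=\beta^{k-1}\Delta_k(\xi)$. By \eqref{eq:sine},
\[
 \xi^\beta(2\cos\varphi)=\frac1\beta\int_0^\pi\big(\Pi_\beta(\varphi-\varphi')-\Pi_\beta(\varphi+\varphi')\big)\,\xi(2\cos\varphi')\,\dd\varphi',
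\]
where $\Pi_\beta$ is the Poisson kernel on the circle, normalized to have mass $1$. The kernel in parentheses is nonnegative with mass at most $1$, and $\rho^\beta=\rho$. Hence $\eta\rho\le\xi^\beta\le1-\eta/2$, and $\xi^\beta$ is a regular element of $\cK$ with $\cE(\xi^\beta)\le\cE(\xi)$. As $\beta\uparrow1$, we have $\xi^\beta\to\xi$ almost everywhere, so $\cR(\xi^\beta)\to\cR(\xi)<\infty$ by dominated convergence.

Mix a minimizer of $\cR$ with the constant function $\theta/4$, giving the latter a small weight. The mixture satisfies \eqref{eq:bounds}, and it has $\cR<r$ by convexity. Smoothing it gives a regular $\xi_1$ with $\cR(\xi_1)<r$. In particular, $E(\omega,r)\le\cE(\xi_1)<\infty$.

Now take any $\xi\in\cK_r$ and $0<t<1$. The function $(1-t)\xi+t\xi_1$ satisfies \eqref{eq:bounds}, has $\cR<r$, and has $\cE\le(1-t)\cE(\xi)+t\cE(\xi_1)$. Choosing $\xi$ nearly optimal and $t$ small, and then smoothing, proves Lemma \ref{lem:regular}. \qed

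\subsection{Proof of Theorem \ref{thm:value}(b) and (c)}
The identity $E(\omega,0)=E_0(\omega)$ follows from \eqref{eq:xi0}. If $\theta\le\pi$, then $\theta\rho\in\cK$, and $\Delta_k(\theta\rho)=0$ for $k\ge2$. This proves the first case of (c). If $\theta<1$, then $\cR(\theta\rho)<\infty$, so $(1-t)\xi_0+t\theta\rho$ belongs to $\cK_r$ for small $t>0$. Its coefficients are $\Delta_k=(1-t)\theta^k$ for $k\ge2$, which completes the proof of (b).

Let $\pi<\theta<4$. The constraint $\xi\le1$ now saturates on an interval, as in the Douglas--Kazakov transition \cite{DK}. Put $a=2\sqrt{1-\kappa}$ and $c=\theta/(2\kappa)$, and define
\[
 \xi(t)=\frac c\pi\int_{\max(|t|,a)}^2\sqrt{\frac{y^2-a^2}{4-y^2}}\,\dd y .
\]
The substitution $y=2\sqrt{1-\kappa\sin^2\varphi}$ shows that $\xi=2c\kappa B(\kappa)/\pi=1$ on $[-a,a]$. Hence $0\le\xi\le1$. We claim that
\begin{equation}\label{eq:Fprime}
 F_\xi'(z)=c\Big(\sqrt{\frac{z^2-a^2}{z^2-4}}-1\Big),
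\end{equation}
with the principal square root. Indeed, the right-hand side is analytic off the real set $\{a\le|t|\le2\}$, vanishes at infinity, has integrable singularities, and has imaginary part $\pi\xi'(t)$ at $t+\ii0$. By Cauchy's formula, it equals $\int(t-z)^{-1}\xi'(t)\,\dd t=F_\xi'(z)$. The coefficient of $z^{-2}$ in \eqref{eq:Fprime} gives $\int\xi=c(4-a^2)/2=\theta$, so $\xi\in\cK$.

Let $f(t)=-2\operatorname{Re}F_\xi(t+\ii0)=\sum_k\Delta_k(\xi)P_k(t)/k$. By \eqref{eq:Fprime},
\[
 f'(t)=2c\Big(1-\sqrt{\frac{(a^2-t^2)_+}{4-t^2}}\Big).
\]
In particular, $f(2\cos\varphi)$ is Lipschitz. Parseval's identity gives, for every $\tilde\xi\in\cK$,
\[
 \sum_{k\ge1}\frac{\Delta_k(\xi)\Delta_k(\tilde\xi)}k=\int f'\tilde\xi=2c\theta-2c\int_{-a}^a\sqrt{\frac{a^2-t^2}{4-t^2}}\,\tilde\xi(t)\,\dd t .
\]
Since $\tilde\xi\le1=\xi$ on $[-a,a]$, the right-hand side is smallest at $\tilde\xi=\xi$. By the Cauchy--Schwarz inequality, $\xi$ therefore minimizes $\sum_k\Delta_k^2/k$ over $\cK$. The substitution $t=a\sin\varphi$ shows that the minimum is
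\[
 \frac\theta\kappa\big(\theta-4(1-\kappa)B(1-\kappa)\big).
\]

By Remark \ref{rem:odd}, it suffices to minimize $\cE$ over even functions. For these $\Delta_2=0$, so $\cE=\sum_k\Delta_k^2/k+(2/w_2-1)\omega$. Since $\xi$ is even, the formula in (c) follows. \qed

\end{document}
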